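# Sampling noise of the tree-edit distance between single linkage dendrograms of uniform point clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree-edit distance $d_E$ is used to compare point clouds through their dendrograms. For single linkage, Cavinato et al. bounded it by the Hausdorff distance between the clouds times a factor linear in their cardinalities. They also introduced a pruned distance to reduce the effect of cardinality. We show that the linear factor can be lowered by at most a power of $\log n$, even when the clouds are independent uniform samples of $n$ points from the same cube $[0,1]^d$. On the line, $d_E$ is asymptotic to $2\log\log n/\log n$. For fixed $d\ge2$, we bound $n^{1/d-1}d_E$ on both sides by a tail function of continuum percolation, evaluated at constant multiples of $\log n/\log\log n$. This places it between $c(\log\log n/\log n)^4$ and $o(\log\log n/\log n)$. Pruning with a fixed Beta$(\alpha,\beta)$ law multiplies these estimates by $n^{-\alpha/d}$, up to constants.

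## 1. Introduction

A distance between summaries of data is useful when differences between populations stand out from differences caused by sampling. For dendrograms, Cavinato et al. [1] adopted the edit distance $d_E$ of Pegoraro [2, 3] in order to stratify patients by the heterogeneity of their lesions. They supported this choice with a continuity result [1, Corollary 1]: if $C,C'$ have $n,m$ points, their single linkage dendrograms satisfy
$$d_E(T_C,T_{C'})\le 4(n+m)\,d_H(C,C'). \tag{1}$$
They then defined a pruned distance $d_P^\mu$, and showed by simulation that it is less sensitive to cardinality.

The factor $n+m$ allows for errors on all edges to add up. One may hope that this happens only for specially arranged clouds. Two large samples from the same law have nearly the same distribution of merge heights, and an edit path is free to rearrange their branches. The question is how much this freedom saves.

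Existing results do not answer it. The stability theorems in [3, 4] are deterministic, and the consistency results in [4] concern functions observed with noise. For random trees, Micheli and Rossin [5] proved by counting that the average edit distance between unlabelled ordered trees is at least of order $n/\log n$. Recent papers study the largest common subtree of two random trees [6, 7]. In these models the trees have no real edge weights and no underlying geometry.

In this work we show that, for single linkage and uniform samples from a cube, rearranging branches saves only a power of $\log n$. On the line we find the exact asymptotics. In higher dimension we reduce the rate to a quantity from percolation. The reason for the logarithm is that a branch with many more than $\log n/\log\log n$ leaves carries too much information to have a close copy in the other tree. Almost all edges above such branches must therefore be deleted, in both trees.

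Several ingredients have precedents. Counting types of subtrees of logarithmic size comes from tree compression [8, 9]. Comparing the information in a block with $\log n$ is the principle behind approximate pattern matching [10]. Lemma 5 adapts the pattern theorems of Kesten and Madras [11, 12]. The change of intensity and the Peierls argument in Appendix D are standard.

## 2. Results

### 2.1 Case study: two samples from the same cube

Fix $d\ge1$. Let $C_n,C_n'$ be independent samples, each of $n$ independent uniform points in $[0,1]^d$. Let $T_n,T_n'$ be their Euclidean single linkage dendrograms. With $P_\varepsilon$ the pruning operator of [1], recalled in Section 4.1,
$$d_P^\mu(T,T')=\int d_E(P_\varepsilon T,P_\varepsilon T')\,d\mu(\varepsilon).$$
As in [1], $\mu$ is a Beta$(\alpha,\beta)$ law. We keep it fixed as $n\to\infty$. Set
$$k_n=\frac{\log n}{\log\log n}.$$

**Proposition 1.** *For $d=1$,*
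$$\mathbb E\,d_E(T_n,T_n')\sim\frac{2\log\log n}{\log n},\qquad \mathbb E\,d_P^\mu(T_n,T_n')\sim\frac{2\,\Gamma(\alpha+\beta)}{\Gamma(\beta)}\cdot\frac{\log\log n}{n^{\alpha}\log n}.$$
*Each distance divided by its expectation tends to $1$ in probability.*

For higher dimensions, add the origin to a unit-intensity Poisson process in $\mathbb R^d$, and join points at distance at most $r$. Let $Z_r$ be the component of the origin, and define
$$\Lambda_d(k)=\int_0^\infty\mathbb E\big[\,|Z_r|^{-1};\ k<|Z_r|<\infty\,\big]\,dr .$$
This is the length, per point, of the edges of the infinite dendrogram that lie above finite clusters of more than $k$ points. The value $\Lambda_d(0)$ is the minimum spanning tree constant [13]. On the line, $\Lambda_1(k)=1/(k+1)$ for integer $k$.

**Proposition 2.** *Let $d\ge2$. There is $M=M(d)$ such that*
$$(2-o(1))\,\Lambda_d(Mk_n)\le\frac{\mathbb E\,d_E(T_n,T_n')}{n^{1-1/d}}\le(2+o(1))\,\Lambda_d(k_n/5).$$
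*There are $c,K>0$, depending on $d,\alpha,\beta$, such that for large $n$*
$$c\,\Lambda_d(Mk_n)\le\frac{\mathbb E\,d_P^\mu(T_n,T_n')}{n^{1-(1+\alpha)/d}}\le K\,\Lambda_d(k_n/5).$$
*Moreover, $ck^{-4}\le\Lambda_d(k)=o(1/k)$ as $k\to\infty$. Each distance divided by its expectation tends to $1$ in probability.*

### 2.2 Limits of the continuity bound

The first consequence measures how far (1) can be improved.

**Corollary 1.** *Suppose that $d_E(T_n,T_n')\le f(n)\,d_H(C_n,C_n')$ with probability bounded away from zero. Then, for large $n$,*
$$f(n)\ge c\,n\,\frac{\log\log n}{(\log n)^2}\quad(d=1),\qquad f(n)\ge c\,n\,\frac{(\log\log n)^4}{(\log n)^{4+1/d}}\quad(d\ge2).$$

The second says when pruning removes the sampling noise.

**Corollary 2.** *In probability, $d_P^\mu(T_n,T_n')$ tends to $0$ if $\alpha\ge d-1$, and to $\infty$ if $\alpha<d-1$.*

For the values $d=12$ and $\alpha=2.5$ used in [1], the pruned distance between our two samples is $n^{17/24-o(1)}$.

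#### 2.2.1 Comparison with existing bounds

The general comparison of Pegoraro [3, Corollary 2] is
$$d_I\le d_E\le 2\big(\mathrm{size}(T)+\mathrm{size}(T')\big)\,d_I,$$
where $d_I$ is the interleaving distance and size counts edges. For our samples, $d_I$ is at most the larger height, which is $O((\log n/n)^{1/d})$ with high probability. The resulting bounds on $d_E$ are a factor of order $n$ apart.

The form of this inequality suggests that $d_E$ plays the role of the 1-Wasserstein distance $d_W$ between persistence diagrams [2, 3, 4]. Under sampling, the two behave very differently.

**Corollary 3.** *The zero-dimensional persistence diagrams of $C_n$ and $C_n'$ satisfy $\mathbb E\,d_W\le Kn^{1/2-1/d}(\log n)^{1/d}$. Hence $d_E(T_n,T_n')\ge n^{1/2-o(1)}d_W$ with probability tending to one.*

On the line, for example, the diagrams approach each other at rate $n^{-1/2}$ or better, up to a logarithm. The dendrograms approach each other only at rate $\log\log n/\log n$.

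## 3. Discussion

The dependence on cardinality in (1) is present for typical inputs. In dimension $d\ge2$, the edit distance between two samples from the same cube diverges, although their Hausdorff distance tends to zero. Pruning changes the power of $n$, but the logarithmic bounds remain the same.

For $d\ge2$ we do not determine the power of the logarithm. Proposition 2 shows that if $\Lambda_d(k)=k^{-\zeta+o(1)}$, then $1\le\zeta\le4$ and $d_E=n^{1-1/d}(\log n)^{-\zeta+o(1)}$. The scaling hypothesis for near-critical percolation [14] predicts $\zeta=\tau-1+\sigma$, where $\tau,\sigma$ are the usual cluster exponents. This would give $132/91$ in the plane and $2$ above six dimensions. These values are predictions, and we neither prove nor use them.

Our results concern single linkage, which is the setting of (1), and large uniform samples. The clinical analysis in [1] uses average linkage and few lesions per patient, so they do not apply to it directly.

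## 4. Methods

We first fix the representation and the scale (M1). We then give an upper bound by matching small branches (M2), and a lower bound by showing that large branches cannot be matched (M3). The proofs are in the Appendix.

### 4.1 M1: Dendrograms, pruning and edits

For a finite $X\subset\mathbb R^d$, let $\Pi_r(X)$ be the partition into components when points at distance at most $r$ are joined. Its members, as $r$ varies, are the *clusters*. A cluster $A$ dies at height $b(A)=\mathrm{dist}(A,X\setminus A)$, with $b(X)=\infty$.

The dendrogram $T_X$ has the clusters as vertices and $X$ as root. The edge above $A\ne X$ runs from the birth of $A$ to its death. We write $h(X)$ for the height of the root. In our samples all pairwise distances are distinct almost surely, so all merges are binary.

The operator $P_t$ of [1] reduces each maximal subtree of height at most $t$ to a single branch. Thus $P_tT_X$ has partition $\Pi_{\max(r,t)}(X)$ at height $r\ge0$, and it is a single vertex if $t\ge h(X)$. Its leaves are the members of $\Pi_t(X)$. For a cluster $A$ of this tree, $\nu(A)$ is its number of leaves. Its $\nu(A)-1$ *merge heights* are the lengths exceeding $t$ in the minimum spanning tree of $A$.

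The distance $d_E$ is the least total cost of a sequence of edits between unordered, rooted, weighted trees. Deleting (contracting) or inserting an edge costs its weight. Changing a weight costs the absolute difference. Splitting an edge and ghosting a non-root vertex with one child are free.

From now on,
$$X=n^{1/d}C_n,\quad X'=n^{1/d}C_n',\quad Q=[0,n^{1/d}]^d,\quad L=\log n,\quad R=(\log L)^2 .$$
Note that $L^{k_n}=n$, that $R=L^{o(1)}$, and that $e^{-cR}$ is smaller than every power of $1/L$. We study
$$\Delta_n(t)=\frac1n\,\mathbb E\,d_E(P_tT_X,P_tT_{X'}).$$
For a measurable, translation-invariant family $\mathcal F$ of finite sets, put
$$\kappa_r(\mathcal F)=\mathbb E\big[|Z_r|^{-1};Z_r\in\mathcal F\big].$$
This is the mean number of Poisson clusters in $\mathcal F$ per unit volume. Equivalently, it is the probability that $Z_r\in\mathcal F$ and that the origin is the leftmost point of $Z_r$.

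The volume of the unit ball is $\omega_d$, and $r_0$ is defined by $\omega_dr_0^d=1/4$. Positive constants $c,K$ may change from line to line.

### 4.2 M2: Matching small branches

We delete the edges above large clusters. The small branches then hang from the root and can be permuted freely.

**Proposition 3.** *Fix $\theta>0$ and $0<g\le10$ with $\theta g<1$, and let $k=\lfloor\theta k_n\rfloor$. Uniformly in $0\le t\le R$,*
$$\Delta_n(t)\le2\int_t^\infty\kappa_r(\nu>k)\,dr+O(L^{-g}).$$

### 4.3 M3: Large branches cannot be matched

We measure the information in a cluster by counting leaves in small, nondegenerate subtrees.

**Definition 1.** Fix $t\ge0$, $\delta>0$ and integers $m\ge m_0\ge2$. A *motif* of a finite set $A$ is a cluster $G\subsetneq A$ of $P_tT_A$ such that $m_0\le\nu(G)\le m$, the edge above $G$ has weight at least $\delta$, and all merge heights of $G$ are at least $\delta$. Let $u(A)$ be the number of leaves of $A$ that lie in a motif.

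**Proposition 4.** *For each $\eta>0$ there is $m_0=m_0(d,\eta)$ with the following property. Fix $m\ge m_0$, $\delta>0$ and $t\ge0$, with $t\le r_0$ if $d\ge2$. Let*
$$\mathcal F_n=\{A:\ \nu(A)\le L^5,\ u(A)\ge(1+\eta)k_n\}.$$
*Then*
$$\Delta_n(t)\ge(2-o(1))\int_t^\infty\kappa_r(\mathcal F_n)\,dr-O(L^{-10}).$$

On the line, nearly all leaves of a typical large cluster lie in motifs, so the two bounds meet. In higher dimension we show that a positive fraction do.

---

# APPENDIX

## A. Preliminary estimates

We use the Efron–Stein inequality in the following form [15, Section 3.1]. If $F$ is a square-integrable function of independent variables, and $F_i$ does not depend on the $i$-th variable, then $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_i)^2$.

Given $t$ and an integer $k\ge1$, a *piece* is a maximal cluster of the pruned tree with at most $k$ leaves. The pieces partition the leaves.

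**Lemma 1.** *Let $Y$ be finite, $x\notin Y$, and $h^*=\max(h(Y),h(Y\cup\{x\}))$.*

*(a) Adding $x$ changes $\#\Pi_r$ by at most $3^d$.*

*(b) $d_E(P_tT_Y,P_tT_{Y\cup\{x\}})\le Kh^*\,\mathbf 1\{t<h^*\}$.*

*(c) All but $Kk$ pieces of either tree are pieces of the other, with the same subtree and the same death height.*

*Proof.* Call a cluster $A$ of $Y$ *touched* if $\mathrm{dist}(x,A)\le b(A)$. Ancestors of touched clusters are touched. An untouched cluster keeps its subtree and death height when $x$ is added.

Let $a_1,a_2$ be the points nearest to $x$ in two disjoint touched clusters. Then $|a_1-a_2|\ge\max_i|a_i-x|$, so they subtend an angle of at least $60^\circ$ at $x$. A packing argument shows that a disjoint family of touched clusters has at most $3^d$ members. At each height, $x$ joins only touched clusters. This proves (a).

For (b), delete from both trees all edges except those above untouched clusters of $Y$. The resulting trees are equal. At each height below $h^*$ we delete at most $3^d+1$ edges of each tree. If $t\ge h^*$, both trees are single vertices.

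For (c), consider the touched clusters with at most $k+3^d$ leaves. The maximal ones are disjoint, so together they contain at most $3^d(k+3^d)$ leaves. A piece outside them is untouched. Its parent is either untouched or has more than $k+3^d$ leaves. Adding $x$ unites at most $3^d$ leaves, so in both cases the new parent has more than $k$ leaves, and the piece remains a piece. All other pieces, in either tree, partition a set of at most $3^d(k+3^d)+1$ leaves. ∎

Let $N_r$ be the number of members of $\Pi_r(X)$ other than $X$. The total length of $P_tT_X$ is $W_t=tN_t+\int_t^\infty N_r\,dr$.

**Lemma 2.** *(a) We have $\mathbb EN_r\le Kne^{-cr^d}$. Consequently*
$$\mathbb EW_t\le Kne^{-ct^d},\qquad\mathbb P(h(X)>r)\le Kne^{-cr^d},\qquad\mathbb E\,h(X)^p\le K_pL^{p/d}.$$
*The same holds if one sample point is omitted.*

*(b) Uniformly in $\mathcal F$ and $t\le R$, for both $R'=R$ and $R'=\infty$,*
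$$\frac1n\,\mathbb E\int_t^{R'}\#\{A\in\Pi_r(X)\cap\mathcal F:A\ne X\}\,dr=\int_t^\infty\kappa_r(\mathcal F)\,dr+O(L^{-10}).$$

*Proof.* (a) We may assume $1\le r\le\mathrm{diam}\,Q$. Divide $Q$ into equal cubes of side between $r/(4\sqrt d)$ and $r/(2\sqrt d)$. Points in equal or face-adjacent cubes are joined. A cluster other than $X$ must therefore meet a cube adjacent to an empty cube. So $N_r$ is at most $2d$ times the number of empty cubes. There are at most $Kn$ cubes, each empty with probability at most $e^{-cr^d}$.

(b) To the left of the leftmost point of a cluster there is an empty half-ball of radius $r$. Hence $\kappa_r(\mathcal F)\le e^{-\omega_dr^d/2}$. By this and (a), heights above $R$ contribute $O(L^{-10})$ to both sides. At the remaining heights, clusters of more than $L^{11}$ points contribute at most $RL^{-11}$.

For the other clusters, the expected count divided by $n$ is
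$$\mathbb E\big[|A_1|^{-1};\ A_1\in\mathcal F,\ |A_1|\le L^{11}\big],$$
where $A_1$ is the cluster of the first sample point. The variable inside is bounded by one, and is determined by the ball of radius $RL^{11}$ around that point. This ball lies in $Q$ except with probability $n^{-1/d}L^{O(1)}$. When it does, the other sample points in it are within total variation distance $L^{O(1)}/n$ of a unit Poisson process, by the Poisson approximation to the binomial. ∎

We regard trees as unions of segments, and write $|D|$ for the length of a set $D$ of edges.

**Lemma 3.** *Let $T,T'$ be weighted rooted trees. After splitting edges, there are edge sets $D\subset T$ and $D'\subset T'$ with $|D|+|D'|=d_E(T,T')$ whose deletion gives isomorphic weighted trees.*

*Proof.* By [2, Lemma 3.2, Theorem 3.3 and Corollary 3.4], the distance is attained by a path of the following form. Deletions and then ghostings reduce the two trees to the same rooted shape, and corresponding weights are then changed to agree. Replace each change of weight by splitting off and deleting the excess length on the longer side. The cost is unchanged. Further splittings make the two remainders isomorphic. ∎

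Call an interior point of an undeleted edge *kept*. The isomorphism gives a bijection $\phi$ between the kept points of the two trees. It preserves length, and it preserves ancestry in both directions. Let $T_z$ be the subtree below a kept point $z$, and put
$$\gamma(z)=|D\cap T_z|+|D'\cap T'_{\phi(z)}|.$$
We need two facts.

**(F1)** Incomparable kept points have disjoint subtrees, and so do their images. The lengths counted by $\gamma$ at such points are therefore disjoint.

**(F2)** The total lengths of $T_z$ and $T'_{\phi(z)}$ differ by at most $\gamma(z)$. For dendrograms, so do their $j$-th largest merge heights, where a missing height counts as zero.

The first assertion of (F2) is immediate. For the second, let $F_j$ be the largest length of a union of $j$ paths descending from the root. Deleting edges of total length $w$ lowers $F_j$ by an amount in $[0,w]$, and so changes $F_{j+1}-F_j$ by at most $w$. In a dendrogram, $F_j$ is the integral over heights of the minimum of $j$ and the number of branches. Thus $F_{j+1}-F_j$ is the $j$-th largest merge height. Apply this to $T_z$ and $T'_{\phi(z)}$, which become isomorphic after the deletions.

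## B. Proof of Proposition 3

In both pruned trees, delete every edge above a cluster with more than $k$ leaves. By Lemma 2(b), the expected cost is
$$2n\int_t^\infty\kappa_r(\nu>k)\,dr+O(nL^{-10}).$$
The pieces now hang from the root. We include in each piece the edge above it.

Next delete every piece with $b(A)>R$. A piece $A\ne X$ has length at most $k\,b(A)$. Each merge is the death of two clusters, and the merge heights above $R$ sum to at most $W_R$. If $X$ is itself a piece, its length is at most $k\,h(X)\le k(R+W_R)$. The cost in each tree is thus at most $k(R+2W_R)$, whose expectation is $O(nL^{-10})$.

Give each remaining piece a *type*. It consists of the shape of the piece, with the merge heights and the death height rounded down to multiples of $L^{-g}$. There are at most $4^j$ shapes with $j$ leaves, and each has $j$ heights to record. The number $J$ of types therefore satisfies
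$$J\le k\,(8RL^g)^k=n^{\theta g+o(1)}.$$

Let $Y_v,Y_v'$ count the pieces of type $v$ in the two trees. Pair as many pieces of equal type as possible. Changing weights in a pair with $j$ leaves costs at most $4jL^{-g}$, so all pairs together cost at most $4nL^{-g}$. Delete the unpaired pieces, at cost at most $kR\sum_v|Y_v-Y_v'|$. The two trees are now isomorphic.

By Lemma 1(c) and the Efron–Stein inequality, $\sum_v\mathrm{Var}\,Y_v\le Knk^2$. Since $Y_v$ and $Y_v'$ are independent with the same law, Cauchy–Schwarz gives
$$\mathbb E\sum_v|Y_v-Y_v'|\le Kk\sqrt{nJ}=n^{(1+\theta g)/2+o(1)}.$$
As $\theta g<1$, the unpaired pieces have negligible cost. ∎

## C. Proof of Proposition 4

Choose $\epsilon\in(0,1/4)$ with $(1-4\epsilon)(1+\eta)>1$, and set
$$m_0=\lceil(6d+2)/\epsilon\rceil,\qquad\rho=L^{-1+2\epsilon}.$$
Write $T=P_tT_X$ and $T'=P_tT_{X'}$, and take $D,D',\phi$ from Lemma 3. Let $\mathcal H$ consist of the points of $T$ at heights in $(t,R)$ that lie on an edge above a cluster in $\mathcal F_n$. Define $\mathcal H'\subset T'$ in the same way. We show that $\mathcal H$ and $\mathcal H'$ must be deleted, up to a negligible error. Throughout, $n$ is large.

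**Step 1: Discarding wide leaves.** Call a leaf *wide* if its diameter as a set of sample points exceeds $Rt$. If $t=0$ there are no wide leaves.

For $d\ge2$, a wide leaf contains a self-avoiding path of $\lfloor R\rfloor$ steps, each of length at most $t\le r_0$. The expected number of such paths is at most $n4^{-\lfloor R\rfloor}$.

For $d=1$, a wide leaf contains $\lfloor R\rfloor$ consecutive spacings of length at most $t$. The spacings have the law of $nE_i/(E_0+\dots+E_n)$, with independent standard exponential variables $E_i$. The denominator exceeds $2n$ with probability at most $e^{-cn}$. The expected number of wide leaves is thus at most $n(1-e^{-2t})^{\lfloor R\rfloor}+ne^{-cn}$.

Call a kept point $z\in T$ *tame* if no wide leaf lies below $\phi(z)$. Since $\phi$ preserves length, the kept points that are not tame have length at most $h(X')$ times the number of wide leaves of $T'$. By Lemma 2(a), applied at $r=L^2$, this product has expectation $O(nL^{-10})$.

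Suppose that a cluster $B$ has no wide leaf and has merge heights $h_j$. Each $h_j$ exceeds $t$, so
$$\mathrm{diam}\,B\le\sum_jh_j+\nu(B)Rt\le(1+R)\sum_jh_j+Rt. \tag{2}$$
The sum is at most the length of the subtree of $B$.

**Step 2: Close copies are unlikely.** Condition on $X$. Let $A$ be a cluster whose edge meets $\mathcal H$. Its maximal motifs $G_1,\dots,G_q$ are disjoint. Put $\nu_i=\nu(G_i)$ and $u=u(A)=\sum_i\nu_i$.

Say that $A$ is *imitated* if there is $I\subset\{1,\dots,q\}$ with $\sum_{i\in I}\nu_i\ge(1-\epsilon)u$, and there are vertex-disjoint forests $\Phi_i$, $i\in I$, on points of $X'$ and without isolated vertices, such that:

- $\Phi_i$ has $\nu_i-1$ edges, whose lengths match the merge heights of $G_i$ to within $\rho$;
- the vertex set of each $\Phi_i$ has diameter at most $R^3$;
- the union of the vertex sets has diameter at most $L^6$.

The union then lies in one of $Kn$ fixed balls of radius $2L^6$. Fix that ball and the set $I$.

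There are boundedly many abstract forests $\Phi_i$ with an assignment of heights to edges. For each of them, place the vertices one at a time. The first vertex ranges over volume $KL^{6d}$. The first vertex of each further component ranges over volume $KR^{3d}$. Every other vertex lies in a spherical shell around an earlier one, of volume at most $KR^{d-1}\rho$. The placements of $\Phi_i$ thus have total Lebesgue measure at most
$$L^{6d}R^{O(1)}\rho^{\nu_i-1}\le L^{6d+2}\rho^{\nu_i}\le L^{-(1-3\epsilon)\nu_i},$$
where the last step uses $\nu_i\ge m_0$.

The expected number of ordered tuples of distinct points of $X'$ in a given set is at most the Lebesgue measure of that set. The forests are vertex-disjoint, so the bounds multiply. Summing over balls and over $I$ gives
$$\mathbb P(A\text{ is imitated}\mid X)\le Kn\,2^uL^{-(1-3\epsilon)(1-\epsilon)u}\le KnL^{-(1-4\epsilon)u}\le Kn^{-c}. \tag{3}$$
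Here we used $u\ge(1+\eta)k_n$ and $L^{k_n}=n$. There are fewer than $2n$ clusters, so the part of $\mathcal H$ on edges of imitated clusters has expected length at most $KRn^{1-c}$.

**Step 3: Keeping an edge is expensive.** We claim that if $A$ is not imitated, then every tame kept point $z\in\mathcal H$ on its edge satisfies
$$\gamma(z)>u(A)\,L^{-1+\epsilon}. \tag{4}$$

Suppose that (4) fails. If the edge above $G_i$ contains a kept point, choose one, call it $z_i$, and set $\gamma_i=\gamma(z_i)$. Otherwise the whole edge is deleted, and we set $\gamma_i=\delta$. By (F1), $\sum_i\gamma_i\le\gamma(z)$.

Let $I=\{i:\gamma_i\le\rho\}$. At most $uL^{-\epsilon}$ indices lie outside $I$, and each motif has at most $m$ leaves. Hence $\sum_{i\in I}\nu_i\ge(1-\epsilon)u$.

Since $\rho<\delta$, the point $z_i$ exists for each $i\in I$. Its image lies on the edge of a cluster $B_i$ of $T'$, and these clusters are disjoint. By (F2), the $\nu_i-1$ largest merge heights of $B_i$ match those of $G_i$ to within $\rho$. None of them is missing, again because $\rho<\delta$. Let $\Phi_i$ consist of the corresponding edges of the minimum spanning tree of $B_i$.

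By (F2), the subtree below $\phi(z_i)$ has length at most $mR+1$, and the subtree below $\phi(z)$ has length at most $2L^5R$. Neither contains a wide leaf, so (2) gives both diameter conditions. Thus $A$ is imitated, which proves the claim.

**Step 4: Adding up.** Let $\mathcal K\subset\mathcal H$ consist of the tame kept points on edges of clusters that are not imitated. Let $\mathcal A$ be the family of maximal clusters whose edges meet $\mathcal K$. Choose a point of $\mathcal K$ on each of these edges. The chosen points are incomparable, so (F1) and (4) give
$$\sum_{A\in\mathcal A}u(A)\le L^{1-\epsilon}\,d_E(T,T').$$
At any height, at most $u(A)/k_n$ clusters of $\mathcal F_n$ lie inside $A$. Therefore
$$|\mathcal K|\le\frac{R}{k_n}\sum_{A\in\mathcal A}u(A)\le(\log L)^3L^{-\epsilon}\,d_E(T,T').$$

Apart from finitely many points, $\mathcal H$ is covered by $D$, $\mathcal K$, and the two negligible sets of Steps 1 and 2. The same holds with the trees exchanged. Adding the two estimates and using $|D|+|D'|=d_E(T,T')$, we obtain
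$$2\,\mathbb E|\mathcal H|\le(1+o(1))\,\mathbb E\,d_E(T,T')+O(nL^{-10}).$$
Lemma 2(b) evaluates the left side and completes the proof. ∎

## D. Percolation estimates

In this section $d\ge2$. Let $V_r(A)$ be the volume of the $r$-neighbourhood of $A$. Call $A$ *$r$-connected* if it forms a single cluster at height $r$. By the Palm formula for Poisson processes [16], at intensity $\lambda$ the law of $Z_r$ on sets $A=\{0,x_2,\dots,x_s\}$ is
$$\mathbf 1\{A\text{ is }r\text{-connected}\}\;\lambda^{s-1}e^{-\lambda V_r(A)}\,\frac{dx_2\cdots dx_s}{(s-1)!}. \tag{5}$$
Write $p_s(r)=\mathbb P(|Z_r|=s)$ at intensity one.

**Lemma 4.** *(a) $\mathbb P(|Z_r|=s,\ V_r(Z_r)\le s/4)\le e^{1-s/2}$. In particular, $p_s(r)\le e^{1-s/2}$ for $r\le r_0$.*

*(b) There is $r_1>r_0$ such that, for $r\ge r_1$ and $k\ge1$,*
$$\mathbb P(k<|Z_r|<\infty)\le Ke^{-c(r^d+k^{1/d})}.$$

*(c) $ck^{-4}\le\Lambda_d(k)=o(1/k)$ as $k\to\infty$.*

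*Proof.* (a) Compare (5) at $\lambda=1$ and $\lambda=e$. On the given event, the ratio of the densities is at most $e^{1-s+(e-1)s/4}\le e^{1-s/2}$. For $r\le r_0$, the volume condition always holds.

(b) Suppose that $Z_r$ is finite. Let $U$ be its closed $r$-neighbourhood, and let $\ell\ge2r$ be the diameter of $U$. Let $S$ be the boundary of the unbounded component of the complement of $U$. Then $S$ has diameter $\ell$ and lies within distance $\ell$ of the origin. It is connected, by the unicoherence of $\mathbb R^d$.

Each $y\in S$ is at distance exactly $r$ from a nearest point $x\in Z_r$. The open ball with diameter $[x,y]$ contains no Poisson point, since such a point would belong to $Z_r$ and be closer to $y$.

Call a closed cell of the grid $r\mathbb Z^d$ *thin* if its $r$-neighbourhood contains an empty open ball of radius $r/2$. Such a ball contains one of boundedly many fixed cubes of side $r/(4\sqrt d)$. So a cell is thin with probability at most $Ke^{-cr^d}$. These events are independent for cells whose indices are congruent modulo $4$.

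All cells meeting $S$ are thin. If $j=\lceil\ell/(r\sqrt d)\rceil$, they contain a self-avoiding path of $j$ touching cells, starting within distance $jr\sqrt d$ of the origin. For given $j$, this has probability at most
$$Kj^d3^{dj}\,\big(Ke^{-cr^d}\big)^{j/4^d}\le e^{-c'r^dj},$$
provided that $r\ge r_1$ with $r_1$ large. Summing over $j$ gives
$$\mathbb P(|Z_r|<\infty,\ \ell\ge y)\le Ke^{-c(r^d+y)}.$$
Take $y$ with $\omega_dy^d=k/2$. If $\ell<y$ and $|Z_r|>k$, then $r<y$, and the ball of radius $y$ contains more than $k-1$ Poisson points. This has probability at most $Ke^{-ck}\le Ke^{-c'(k+r^d)}$.

(c) We have $k\Lambda_d(k)\le\int_0^\infty\mathbb P(k<|Z_r|<\infty)\,dr$. This tends to zero by (b) and dominated convergence.

For the lower bound, we may take $k$ to be an integer. By scaling in (5), $p_s(r)$ is a positive mixture, over $V>0$, of the functions $r^{d(s-1)}e^{-r^dV}$. Put $a=s-1+1/d$. Such a function has integral $\Gamma(a)V^{-a}/d$, and its product with $r$ is at most $(a/e)^aV^{-a}$. Since $\Gamma(a)\ge\sqrt{2\pi/a}\,(a/e)^a$,
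$$\int_0^\infty p_s(r')\,dr'\ge\frac{r\,p_s(r)}{d\sqrt s}\qquad\text{for every }r>0. \tag{6}$$

The probability $\mathbb P(|Z_r|>k)$ is continuous in $r$ and increases from $0$ to $1$. Choose $r$ at which it equals $1/(2k+2)$. For $r\le r_0$, counting paths shows that $Z_r$ is finite almost surely. So (a) implies that the chosen $r$ exceeds $r_0$ when $k$ is large.

Starting from $x_0=0$, let $x_j$ be the unused Poisson point nearest to $\{x_0,\dots,x_{j-1}\}$. The points $x_1,\dots,x_k$ determine whether $|Z_r|>k$. Given these points, the others form a Poisson process on the complement of the explored region.

Every point of $Z_r$ belongs to the cluster of some $x_i$, $0\le i\le k$, formed using only $x_i$ and these remaining points. The size of each such cluster is stochastically at most $|Z_r|$. A union bound gives
$$\mathbb P\big(|Z_r|>k(k+1)\ \big|\ |Z_r|>k\big)\le(k+1)\,\mathbb P(|Z_r|>k)=\tfrac12 .$$
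Hence $\mathbb P(k<|Z_r|\le k(k+1))\ge1/(4k+4)$. By (6),
$$\Lambda_d(k)\ge\frac{r_0}{d}\sum_{s>k}s^{-3/2}p_s(r)\ge\frac{r_0}{d}\cdot\frac{(k(k+1))^{-3/2}}{4k+4}\ge ck^{-4}.\qquad∎$$

**Lemma 5.** *Fix $m=m_0\ge2$. There are $\delta\in(0,r_0]$ and $\xi>0$ such that, for $t\le\delta$, $r\in[r_0,r_1]$ and $s>m$,*
$$\mathbb P\big(|Z_r|=s,\ u(Z_r)<\lfloor\xi s/8\rfloor\big)\le Ke^{-cs}.$$

*Proof.* Tile space with cells of side $a$, where $a\sqrt d\le r_0/2$ and $a^d\le4^{-d-1}/2$. Set $\delta=a/(6m+12)$.

A *pattern* in a cell with centre $y$ consists of $m$ points, one in each ball of radius $\delta/2$ centred at $y+3i\delta e_1$, $1\le i\le m$. A *pattern cell* of $A$ is a cell whose intersection with $A$ is a pattern. The merge heights of a pattern lie in $[2\delta,4\delta]$, and its distance from the outside of its cell exceeds $5\delta$. Each pattern cell therefore gives a motif.

Set
$$\xi=\big(\omega_d(\delta/2)^d\big)^m\,e^{-\omega_d(2r_1)^d},\qquad j=\lfloor\xi s/8\rfloor .$$
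We may assume $j\ge1$. Let $\mathcal B$ consist of the $r$-connected sets $A\ni0$ with $s$ points, $V_r(A)>s/4$, and fewer than $j$ pattern cells. By Lemma 4(a), it suffices to prove $\mathbb P(Z_r\in\mathcal B)\le2^{-j}$.

Let $A\in\mathcal B$. Using a maximal $r$-separated subset of $A$, we find $V_{r/2}(A)\ge4^{-d}V_r(A)$. Thus at least $2s$ cells meet the $r/2$-neighbourhood of $A$. All of them lie in its $r$-neighbourhood, and at least $s$ contain no point of $A$.

Choose $j$ of these empty cells and insert a pattern in each. The new set $A^*$ is $r$-connected and has fewer than $2j$ pattern cells. Also,
$$V_r(A^*)\le V_r(A)+j\,\omega_d(2r_1)^d .$$
The reference measure in (5) factors over cells, and the patterns in one cell have measure $(\omega_d(\delta/2)^d)^m$. Each $A^*$ arises in at most $\binom{2j}{j}\le4^j$ ways. Since (5) has total mass at most one, integrating over all insertions yields
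$$\binom sj\,\xi^j\,\mathbb P(Z_r\in\mathcal B)\le4^j .$$
Therefore $\mathbb P(Z_r\in\mathcal B)\le(4j/(\xi s))^j\le2^{-j}$. ∎

## E. Proofs of the main results

### E.1 Rescaling and concentration

By scaling, $\mathbb E\,d_E(T_n,T_n')=n^{1-1/d}\Delta_n(0)$. For the pruned distance, substitute $t=n^{1/d}\varepsilon$. Lemma 2(a) gives $\Delta_n(t)\le Ke^{-ct^d}$, and $\mu([0,\varepsilon])\le K\varepsilon^\alpha$. The range $t>R$ is therefore negligible, and
$$\frac{\mathbb E\,d_P^\mu(T_n,T_n')}{n^{1-(1+\alpha)/d}}=\frac{1+o(1)}{B(\alpha,\beta)}\int_0^R\Delta_n(t)\,t^{\alpha-1}dt+O(L^{-10}). \tag{7}$$

By Lemma 1(b), omitting one sample point changes $d_E(T_n,T_n')$ by at most $Kn^{-1/d}h^*$. It changes $d_P^\mu(T_n,T_n')$ by at most $Kn^{-(1+\alpha)/d}(h^*)^{1+\alpha}$. Here $h^*$ is measured in the rescaled sample.

By Lemma 2(a) and the Efron–Stein inequality, the two standard deviations are at most $n^{1/2-1/d}L^{O(1)}$ and $n^{1/2-(1+\alpha)/d}L^{O(1)}$. The statements in probability thus follow from the estimates of the expectations below.

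### E.2 Proof of Proposition 1

Let $r>t$ and $p=e^{t-r}$. Poisson clusters on the line have intensity $e^{-r}$. Successive gaps longer than $t$ are independent, and each exceeds $r$ with probability $p$. Hence
$$\kappa_r(\nu>k)=e^{-r}(1-p)^k,\qquad\int_t^\infty\kappa_r(\nu>k)\,dr=\frac{e^{-t}}{k+1}. \tag{8}$$
For any $\theta<1$, choose $g\in(1,2)$ with $\theta g<1$. Proposition 3 gives, uniformly in $t\le R$,
$$\Delta_n(t)\le\frac{2e^{-t}}{\theta k_n}+O(L^{-g}). \tag{9}$$

For the lower bound, fix $t$ and $\eta\in(0,1)$, and take $m_0$ from Proposition 4. Consider a cluster with $j$ leaves at height $r\ge t+1$, distributed according to $\kappa_r$. Its gaps between leaves are independent and identically distributed, with density proportional to $e^{-y}$ on $(t,r]$. This density is at most $2$.

Let $m>2m_0$ be even, and take a leaf with at least $m/2$ gaps on each side. Let $y$ be the largest of the first $m_0$ gaps on its right. By exchangeability, except with probability $4m_0/m$, there is a gap larger than $y$ among the nearest $m/2$ on each side. The cluster of this leaf at height $y$ then has between $m_0$ and $m$ leaves.

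That cluster is a motif unless one of these $m$ gaps is smaller than $\delta$, or two of them differ by less than $\delta$. This has probability at most $2m^2\delta$. The expected fraction of leaves outside motifs is therefore at most
$$m/j+4m_0/m+2m^2\delta .$$
Choose $m$ large and then $\delta$ small, so that this is at most $\eta^2$ for large $j$. By Markov's inequality, $u\ge(1-\eta)j$ with probability at least $1-\eta$.

Put $k=\lceil(1+\eta)k_n/(1-\eta)\rceil$. By (8),
$$\int_t^\infty\kappa_r(\mathcal F_n)\,dr\ge(1-\eta)e^{-t}\int_0^{1/e}\Big[(1-p)^k-(1-p)^{\lfloor L^5\rfloor}\Big]dp\sim\frac{(1-\eta)e^{-t}}{k}.$$
Apply Proposition 4 and let $\eta\downarrow0$. Together with (9), this proves that $k_n\Delta_n(t)\to2e^{-t}$ for every fixed $t\ge0$.

The case $t=0$ is the first assertion. For the second, use (9) and Fatou's lemma in (7). The error in (9) contributes $O(R^\alpha L^{-g})=o(1/k_n)$. The resulting constant is $2\Gamma(\alpha)/B(\alpha,\beta)=2\Gamma(\alpha+\beta)/\Gamma(\beta)$. ∎

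### E.3 Proof of Proposition 2

The bounds on $\Lambda_d$ are Lemma 4(c).

For the upper bounds, apply Proposition 3 with $\theta=1/5$ and $g=9/2$. Since $\nu(A)\le|A|$, uniformly in $t\le R$,
$$\Delta_n(t)\le2\int_t^\infty\kappa_r(|A|>k_n/5)\,dr+O(L^{-9/2}).$$
By Lemma 4(c), the error is $o(\Lambda_d(k_n/5))$, even after multiplication by $R^\alpha$. Taking $t=0$ gives the bound for $d_E$. In (7), the main term is at most a constant times
$$\int_0^\infty r^\alpha\kappa_r(|A|>k_n/5)\,dr\le r_1^\alpha\Lambda_d(k_n/5)+Ke^{-ck_n^{1/d}},$$
by Lemma 4(b). This gives the bound for $d_P^\mu$.

For the lower bounds, use Proposition 4 with $\eta=1$ and $m=m_0$. Take $\delta,\xi$ from Lemma 5, and put $M=24/\xi$. If $s>Mk_n$, then $\lfloor\xi s/8\rfloor\ge2k_n$. For $t\le\delta$, Lemma 5 handles the range $r_0\le r\le r_1$, and Lemma 4(a, b) shows that other values of $r$ are negligible. Thus
$$\int_t^\infty\kappa_r(\mathcal F_n)\,dr\ge\Lambda_d(Mk_n)-\Lambda_d(L^5)-Ke^{-ck_n^{1/d}}.$$
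By Lemma 4(c), $\Lambda_d(L^5)=o(L^{-5})$, while $\Lambda_d(Mk_n)\ge cL^{-4}$. Consequently
$$\Delta_n(t)\ge(2-o(1))\,\Lambda_d(Mk_n)\qquad\text{for each }t\in[0,\delta].$$
Take $t=0$ for $d_E$, and apply Fatou's lemma on $[0,\delta]$ in (7) for $d_P^\mu$. ∎

### E.4 Proofs of the corollaries

With probability tending to one, both samples meet every cell of a grid in $[0,1]^d$ of mesh comparable to $K(L/n)^{1/d}$, for $K$ large. On this event $d_H(C_n,C_n')\le K'(L/n)^{1/d}$. Combining this with the lower bounds in probability proves Corollary 1.

Corollary 2 follows from the estimates for $d_P^\mu$. At $\alpha=d-1$, we use $\Lambda_d(k_n/5)\to0$.

For Corollary 3, the finite points of each persistence diagram are the pairs $(0,h_j)$, where $h_j$ ranges over the merge heights. Matching the heights in increasing order gives
$$d_W\le n^{-1/d}\int_0^\infty\big|\#\Pi_r(X)-\#\Pi_r(X')\big|\,dr .$$
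By Lemma 1(a) and the Efron–Stein inequality, the integrand has expectation at most $K\sqrt n$. By Lemma 2(a), the range $r>K'L^{1/d}$ contributes $O(1)$ to the expected integral when $K'$ is large. This proves the bound on $\mathbb E\,d_W$. The comparison with $d_E$ follows from Markov's inequality and Propositions 1 and 2. ∎
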